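# Memory Management for Fixed Multiprocessor Schedules: Inapproximability and the Role of Recomputation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the second stage of two-stage scheduling in the MBSP model of Papp, Böhnlein and Yzelman. The compute steps of $P$ processors are fixed, and it remains to choose the saves, loads and deletions that minimize the synchronous I/O cost. This problem was known to be NP-hard for general memory weights, while unit weights were considered easy. We prove that for every fixed $P\ge2$ and $\varepsilon>0$, it is NP-hard to approximate within a factor $P-\varepsilon$, even with unit weights, a constant cache size, and every node computed at most twice.

Two algorithms for unit weights show that this bound leaves little room for improvement. The first is a $4P$-approximation for arbitrary compute schedules. The second is a $10$-approximation, for any $P$, when no node is computed twice. Finally, with weights given in binary and two computations per node, even exponential approximation factors are NP-hard on a single processor.

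## 1 Introduction

Executing a computational DAG on a parallel machine involves two kinds of decisions: where and when to compute each node, and how to move values between the caches and the slow memory. Papp, Böhnlein and Yzelman [1] capture both in their MBSP model, and analyze the common practice of making these decisions in two separate stages. They show that this can lose a linear factor even if both stages are solved optimally.

Much less is known about how well the second stage, *memory management*, can actually be solved. For general memory weights, it is weakly NP-hard on one processor and strongly NP-hard on two [1, Lemmas 5.1 and 5.2]. Neither result rules out an approximation scheme. For uniform weights, the authors remark that Bélády's clairvoyant eviction rule gives the best strategy in polynomial time.

The main goal of this paper is to find out how far these hardness results can be strengthened. The answer depends on *recomputation*, which the model allows, and which the efficient schedules found in [1] make use of.

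Our main result is that with unit weights and at most two computations per node, the synchronous I/O cost is NP-hard to approximate within $P-\varepsilon$, for every fixed $P\ge 2$. The remark on uniform weights therefore does not extend to such schedules, unless $\mathsf{P}=\mathsf{NP}$. The factor has a natural meaning. A communication phase can serve all $P$ processors at the price of one, and in the worst case, an efficient algorithm obtains essentially none of this benefit.

We complement this with two algorithms for unit weights. A $4P$-approximation shows that the lower bound is tight up to a factor $4$. A $10$-approximation for schedules without recomputation shows that the second computation is essential. Hence allowing a node to be computed twice changes the best achievable ratio from a constant to $\Theta(P)$.

**Paper organization.** Section 2 reviews related work, and Section 3 defines the problem. Section 4 presents the lower bound. Section 5 discusses its tightness and the case of general weights, and Section 6 considers schedules without recomputation. Complete proofs are given in Appendix A for the lower bounds and in Appendix B for the algorithms.

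## 2 Related Work

MBSP extends the red-blue pebble game [2] and its multiprocessor version [3]. Multiprocessor pebbling is APX-hard [3], but there the compute steps are also part of the solution. For fixed compute steps, the only hardness results we know of in this model are the two lemmas of [1].

The closest problem without memory limits is communication scheduling in BSP, several variants of which are NP-hard [4]. Recent work on replication [5] shows that it makes graph partitioning inapproximable, while the complexity results considered there for BSP scheduling are the same with and without it.

On a single processor, Bélády's rule minimizes the number of loads in classical paging [6]. The problem becomes NP-hard when write-backs are also charged [7], and even MaxSNP-hard [8]. Caching with different page sizes is strongly NP-hard [9], but admits a $4$-approximation [10]. None of these models has the sum of per-superstep maxima that causes our lower bound.

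Our reduction starts from Label Cover [11, 12]. Comparing many answers at once, and showing that they pairwise disagree, is an idea from Feige's multi-prover system [13]. A hardness factor nearly equal to a degree bound was obtained for Min-Rep by Manurangsi [14], with a randomized reduction. The backward pass in our $10$-approximation is related to the use of time reversal in parallel prefetching [15].

## 3 Model definition

### 3.1 Supersteps and schedules

We recall the model of [1], writing $[z]=\{1,\dots,z\}$. We are given a DAG on $n$ nodes with memory weights $\mu(v)\ge0$. There are $P$ processors, each with a cache of capacity $r$, and an unlimited shared slow memory. Initially, the caches are empty and the slow memory contains the sources. At the end, it must contain all sinks.

A processor can *compute* a non-source node whose parents are in its cache, which adds the node to the cache. It can *save* a node from its cache to slow memory, *load* a node from slow memory, and *delete* a node from its cache. The total weight in a cache may never exceed $r$.

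A schedule has supersteps $1,\dots,m$. Each consists of a compute phase (computations and deletions), followed by a save phase, a delete phase and a load phase. In particular, nothing is saved or loaded during a compute phase. The synchronous I/O cost is
$$\sum_{t\in[m]}\Big(\max_{p}\,\mathrm{saved}(p,t)+\max_p\,\mathrm{loaded}(p,t)\Big),$$
where the two terms are the total weights saved and loaded by processor $p$ in superstep $t$. The total cost is $g$ times the I/O cost plus, for each superstep, the largest compute time of a processor and a synchronization cost $L$.

### 3.2 The memory management problem

In the *memory management problem*, the sequence of compute steps is fixed for every processor and superstep. A solution adds saves, loads and deletions to form a valid schedule. As in [1], we assume that a solution exists, and we denote the minimal I/O cost by $\mathrm{OPT}$. Thus all ratios refer to the best completion of the same compute schedule with the same cache size. *Unit weights* means $\mu\equiv1$.

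## 4 The limits of the second stage

**Theorem 4.1.** *For every fixed $P\ge2$ and $\varepsilon>0$, there is a constant $r$ such that memory management with cache size $r$ is NP-hard to approximate within $P-\varepsilon$. This holds even if the weights are unit, every node is computed at most twice, and the processors work on disjoint components of the DAG.*

*Proof sketch.* We would like a processor to commit to a label, which then dictates the supersteps in which it does I/O. Our tool is a *gate*: the processor computes several old values, called keys, and several new ones, called outputs. The cache is so full that an output can only be saved if a key is dropped and then reloaded. That key must have been saved in the preceding gate, where it was an output. Saving a sink therefore forces a whole chain of saves and loads, each associated with a label.

We run the gates of the $P$ processors side by side, such that their I/O falls into the same superstep exactly when their labels agree on a Label Cover constraint. A satisfying labeling lets all processors share every such superstep. If all labelings are poor, almost nothing is shared.

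The difficulty is that cache cells are interchangeable, so a chain may change its label in a gate. We arrange the memory pressure so that the label can only increase. Each chain then changes its label a bounded number of times, and these changes become negligible when the construction is repeated for many rounds. ∎

Appendix A.1 also gives two extensions. The same factor holds for the total cost, with unit compute times, any fixed $L$, and a sufficiently large constant $g$. For $P\ge3$, a factor $P-1-\varepsilon$ remains NP-hard if the two computations of a node must be on different processors.

## 5 Further Fundamental Properties

### 5.1 Tightness of the lower bound

It is natural to ask whether the hardness can grow faster than $P$. With unit weights it cannot, regardless of how often nodes are recomputed.

**Theorem 5.1.** *With unit weights, memory management has a polynomial-time $4P$-approximation.*

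The algorithm approximates the total number of I/O operations within a factor $4$. With recomputation, it must decide which copy of a value to save, and these copies compete for space until the end of their compute phases. We make this choice by matroid intersection, and then optimize the loads separately.

### 5.2 General memory weights

With general weights, the same choice contains a number partitioning problem, and no comparable guarantee is possible.

**Lemma 5.2.** *For every constant $c$, memory management with weights given in binary is NP-hard to approximate within $2^{n^c}$, even if $P=1$ and every node is computed at most twice.*

## 6 Schedules without recomputation

Even without recomputation, handling the processors independently can lose a factor $P$. For example, if each processor first needs a source in a different superstep, then loading on demand has a loading cost of $P$, while prefetching has a loading cost of $1$. In this setting, however, the loss can be avoided efficiently.

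**Theorem 6.1.** *With unit weights and every node computed at most once, memory management has a polynomial-time $10$-approximation, even if $P$ is part of the input.*

We first derive lower bounds on the I/O cost within each interval of supersteps, and find a smallest set of I/O slots that meets all of them. These slots are common to all processors. The main step shows that the local bounds are also sufficient up to a constant factor: every processor can manage its cache with six saves and four loads per slot.

## 7 Conclusion

For unit weights, the best polynomial-time ratio for memory management lies between $P$ and $4P$ for every fixed $P\ge2$, unless $\mathsf P=\mathsf{NP}$. It drops to at most $10$ without recomputation. A first stage that recomputes values can thus make the second stage much harder.

We leave open the exact constant in front of $P$, and whether general weights without recomputation allow a ratio independent of $P$. Our constructions also rely on the exact cache size, and we make no claim about algorithms that receive a larger cache than the optimum.

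## References

[1] P. A. Papp, T. Böhnlein, A. N. Yzelman. Multiprocessor scheduling with memory constraints: fundamental properties and finding optimal solutions. ICPP 2025. arXiv:2507.17411.

[2] J.-W. Hong, H. T. Kung. I/O complexity: the red-blue pebble game. STOC 1981.

[3] T. Böhnlein, P. A. Papp, A. N. Yzelman. Red-blue pebbling with multiple processors: time, communication and memory trade-offs. arXiv:2409.03898.

[4] P. A. Papp, G. Anegg, A. N. Yzelman. DAG scheduling in the BSP model. arXiv:2303.05989.

[5] P. A. Papp, T. Böhnlein, A. N. Yzelman. Replication in graph partitioning and scheduling problems. arXiv:2605.00209.

[6] L. A. Bélády. A study of replacement algorithms for a virtual-storage computer. IBM Systems Journal, 1966.

[7] M. Farach-Colton, V. Liberatore. On local register allocation. J. Algorithms, 2000.

[8] N. Beckmann, P. B. Gibbons, B. Haeupler, C. McGuffey. Writeback-aware caching. APoCS 2020.

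[9] M. Chrobak, G. J. Woeginger, K. Makino, H. Xu. Caching is hard—even in the fault model. Algorithmica, 2012.

[10] A. Bar-Noy, R. Bar-Yehuda, A. Freund, J. Naor, B. Schieber. A unified approach to approximating resource allocation and scheduling. J. ACM, 2001.

[11] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. J. ACM, 1998.

[12] R. Raz. A parallel repetition theorem. SIAM J. Comput., 1998.

[13] U. Feige. A threshold of ln n for approximating set cover. J. ACM, 1998.

[14] P. Manurangsi. A note on degree vs gap of Min-Rep Label Cover and improved inapproximability for connectivity problems. arXiv:1807.00936.

[15] T. Kimbrel, A. R. Karlin. Near-optimal parallel prefetching and caching. SIAM J. Comput., 2000.

[16] A. Schrijver. *Combinatorial Optimization.* Springer, 2003.

## A Proof details

### A.1 Proof details for Theorem 4.1

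A Label Cover instance is a bipartite graph on $U\cup W$ with a map $\pi_{uw}:[q]\to[q]$ for each edge $uw$. A labeling $\lambda:U\cup W\to[q]$ satisfies $uw$ if $\pi_{uw}(\lambda(u))=\lambda(w)$. We use the following standard result [11, 12, 13].

> For every $\delta>0$, there are constants $q,d_U,d_W$ such that on instances where all degrees in $U$ are $d_U$ and all degrees in $W$ are $d_W$, it is NP-hard to distinguish whether some labeling satisfies all edges, or every labeling satisfies at most a $\delta$ fraction of them.

Set $\delta=\varepsilon/(2P^2)$ and $r=q+3$.

**Squeezes.** Each processor has its own source, which is a parent of every node it computes. These nodes are *tokens*, *fillers* and *spine nodes*. Tokens and fillers have no other parents. Superstep 1 has no computations, and in superstep 2, each processor computes its first spine node.

A *squeeze with room $i$*, for $0\le i\le q$, computes $q-i$ new fillers, and then a new spine node whose parents are the source, the previous spine node and these fillers. The new spine node and its parents occupy $r-i$ cells. Hence at most $i$ tokens are in the cache at this moment.

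**Gates.** A *gate* has $d\le q$ tokens $x_1,\dots,x_d$ as its *keys*, and tokens $y_1,\dots,y_d$ as its *outputs*. It runs on one processor in a *block* of two supersteps $t,t+1$:

- In superstep $t$, for $i=1,\dots,d$, it computes $x_i$, then $y_i$, and then executes a squeeze with room $i$.
- In superstep $t+1$, it executes a squeeze with room $d$ whose spine node has $x_1,\dots,x_d$ as additional parents.

We also use two variants. A *closing gate* has $q$ keys, and omits all outputs except $y_q$. An *opening gate* has no keys: it computes $q$ outputs in superstep $t$, and executes a squeeze with room $0$ in superstep $t+1$. In all cases, no output can stay in the cache through the squeeze in superstep $t+1$.

**The construction.** A *player* is a pair $(u,p)\in U\times[P]$, and its gates run on processor $p$. A *panel* is a tuple $(w;u_1,\dots,u_P)$, where $u_1,\dots,u_P$ are neighbors of $w\in W$, not necessarily distinct. Its members are the players $(u_p,p)$. There are $J=|W|d_W^P\ge|U|$ panels, and by regularity, each player belongs to $J/|U|$ of them.

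The main part of the schedule consists of $R$ rounds, for a constant $R$ chosen below. Each round has one *session* for every panel, one after the other. Thus each player $\alpha$ attends $k=RJ/|U|$ sessions. It owns tokens $z(\alpha,j,a)$ for $0\le j\le k$ and $a\in[q]$, and one more token $v_\alpha$.

A session of $(w;u_1,\dots,u_P)$ consists of $q$ blocks, indexed by $b\in[q]$. In block $b$, each member $\alpha=(u_p,p)$ runs a gate. If this is the $j$-th session of $\alpha$, and $a_1<\dots<a_d$ are the labels that $\pi_{u_pw}$ maps to $b$, then this gate has
$$x_i=z(\alpha,j-1,a_i),\qquad y_i=z(\alpha,j,a_i).$$

Before the rounds, each player runs an opening gate with outputs $z(\alpha,0,\cdot)$. After the rounds, it runs a closing gate with keys $z(\alpha,k,\cdot)$ and output $v_\alpha$. Each of these gates has its own block.

Every token $z(\alpha,j,a)$ is computed exactly twice, first as an output and then as a key. All other non-source nodes are computed once. The sinks are the tokens $v_\alpha$ and the last spine node of each processor. The construction has polynomial size.

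**Satisfiable instances.** Let each processor keep its source and latest spine node, and delete all other nodes as soon as it has no use for them. It can execute a gate with keys in two ways:

1. It keeps all keys and deletes each output immediately. This needs no I/O.
2. For some $i'\le i$ with $x_{i'}$ in slow memory, it instead deletes $x_{i'}$ immediately and keeps $y_i$. After the compute phase of superstep $t$, it saves and deletes $y_i$, and loads $x_{i'}$.

In both cases, it holds at most $\ell$ tokens during the squeeze with room $\ell$, and at most $q+1$ tokens between squeezes. The memory bound is therefore respected.

Given a labeling $\lambda$, player $\alpha=(u,p)$ saves $z(\alpha,0,\lambda(u))$ in its opening gate. It uses the second option to save $z(\alpha,j,\lambda(u))$ for $j=1,\dots,k$, and finally $v_\alpha$. It uses the first option in all its other gates. This is valid for every $\lambda$, so the instance always has a solution.

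If $\lambda$ satisfies all edges, then all members of a session do their I/O in block $\lambda(w)$, and the session costs $2$. Opening and closing gates cost $3$ per player. Loading the sources and saving the last spine nodes cost $1$ each. Hence
$$\mathrm{OPT}\le 2RJ+3P|U|+2\le 2J(R+2P).\tag{1}$$

**Arbitrary solutions.** The next lemma shows that every solution contains similar chains.

**Lemma A.1.** *Suppose that a gate with keys saves its output $y_i$ in its first superstep $t$. Then some key $x_{i'}$ with $i'\le i$ is loaded in superstep $t$. Moreover, the earlier gate that has $x_{i'}$ as an output saves it in its own first superstep.*

*Proof.* There are no loads during a compute phase, so $y_i$ is in the cache during the squeeze with room $i$. Hence some $x_{i'}$ with $i'\le i$ has been deleted by then. It is not computed again, and it is needed in superstep $t+1$, so it is loaded in superstep $t$.

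The first save of $x_{i'}$ precedes all its loads, so it saves one of the two computed copies. The copy from superstep $t$ was deleted before the save phase. The other copy was computed in the first superstep of the earlier gate, and cannot survive the squeeze in the following superstep. It is therefore saved in between. ∎

Fix any solution and a player $\alpha=(u,p)$. The sink $v_\alpha$ must be saved in the first superstep of its closing gate. Applying Lemma A.1 repeatedly, we obtain labels
$$c_1\le c_2\le\dots\le c_k$$
such that the gate with output $z(\alpha,j,c_j)$ performs both a save and a load. We call $c_j$ the label of $\alpha$ in its $j$-th session. If the panel of this session has first entry $w$, then block $\pi_{uw}(c_j)$ costs at least $2$. Thus a session costs at least twice the number of distinct projected labels of its members.

**Unsatisfiable instances.** Suppose that every labeling satisfies at most a $\delta$ fraction of the edges. Fix a round, and let $\lambda_p(u)$ be the label of $(u,p)$ in its first session of this round. For a uniformly random panel and $p\ne p'$,
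$$\Pr\big[\pi_{u_pw}(\lambda_p(u_p))=\pi_{u_{p'}w}(\lambda_{p'}(u_{p'}))\big]\le\delta .$$
Indeed, label $U$ by $\lambda_p$, and label each $w$ by projecting the $\lambda_{p'}$-label of a random neighbor. The probability above is the expected fraction of edges that this labeling satisfies.

The number of distinct entries in a $P$-tuple is at least $P$ minus the number of equal pairs. Summed over all panels, the labelings $\lambda_1,\dots,\lambda_P$ therefore give at least $J(P-P^2\delta)$ distinct projected labels.

The actual labels differ from these only for players whose label changes during the round. Each such player decreases the sum by at most $J/|U|$. Since labels never decrease, each of the $P|U|$ players changes its label in fewer than $q$ rounds. Summing over all rounds,
$$\mathrm{OPT}\ge 2J\big(R(P-P^2\delta)-qP\big).\tag{2}$$

The ratio of (2) to (1) is
$$\frac{R(P-\varepsilon/2)-qP}{R+2P},$$
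which exceeds $P-\varepsilon$ for a sufficiently large constant $R$. This proves the theorem. ∎

**Extensions.** The construction has $O(RJ)$ compute steps and supersteps, with a hidden constant that depends only on $P$ and $q$. The gap thus carries over to the total cost when $g$ is a sufficiently large constant.

To place the two computations of each token on different processors, use a common source, the players $U\times[P-1]$, and panels with $P-1$ members. In each session, assign the members one by one to distinct processors, avoiding the processor of the member's previous session or opening gate. At most $P-1$ processors are excluded at any time, so this is possible. Assign each closing gate in the same way. The proof above then gives the factor $P-1-\varepsilon$.

### A.2 Proof of Lemma 5.2

As in [1, Lemma 5.1], we reduce from number partitioning. Let $a_1,\dots,a_k$ be positive integers with sum $2A$. The DAG has $n=k+7$ nodes. Let $Z>2A\cdot2^{n^c}$ be an integer with polynomially many bits, and set $r=Z+2A$.

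There is one source, of weight $0$. Its children are $v_1,\dots,v_k$ with weights $a_1,\dots,a_k$, two nodes $f_1,f_2$ of weight $A$, and a node $z$ of weight $Z$. Three more nodes have weight $0$: $o_1$ with parents $f_1$ and $z$, $o_2$ with parent $f_2$, and $o_3$ with parent $z$. Supersteps 2, 3 and 4 compute
$$(z,v_1,\dots,v_k,f_1,o_1),\qquad(v_1,\dots,v_k,f_2,o_2),\qquad(o_3).$$
A solution always exists: save and delete $z$ in superstep 2, then save all the $v_i$ and reload $z$ in superstep 3.

If the numbers can be split into two halves of sum $A$, we keep $z$ throughout, and keep and save one half in each of supersteps 2 and 3. The cost is $2A$.

Conversely, a solution of cost below $Z$ keeps $z$ throughout. When $f_1$ or $f_2$ is computed, the nodes $v_i$ in the cache then weigh at most $A$. Each $v_i$ is a sink, so it must be present at one of these two moments in order to be saved. This yields a split into two halves of sum $A$. ∎

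## B Algorithm details

### B.1 Preliminaries

All weights are now unit. A *phase* $(p,t)$ is the compute phase of processor $p$ in superstep $t$. A step *uses* the parents of the node it computes, and *touches* both these parents and the node itself.

We begin each phase with an additional idle step that touches nothing. The cache content after a load phase is the content at the next idle step, so it suffices to check the memory bound at steps.

A node is *pinned* at step $x$ if $x$ touches it, or if the next step of the same phase that touches it is a use. The set $\mathrm{Pin}(x)$ of these nodes is in the cache at $x$ in every solution. The nodes pinned at the idle step are the *inputs* of the phase.

We use three standard facts [16]:

- Linear programs with integer right-hand sides and a 0/1 matrix with consecutive ones in every row (or in every column) have integral optima, also under integer bounds on the variables.
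- A minimum-weight common independent set of a given size in two matroids can be found in polynomial time.
- By Hall's theorem, jobs with non-empty interval windows can be assigned to slots, at most $c$ per slot, if every interval of $\nu$ slots contains at most $c\nu$ windows.

### B.2 Proof of Theorem 5.1

**Plans.** Call a node set $K$ *retainable* in phase $\varphi$ if every step $x$ of $\varphi$ satisfies
$$|\mathrm{Pin}(x)|+\big|\{v\in K:\text{ neither }x\text{ nor a later step of }\varphi\text{ touches }v\}\big|\le r.\tag{3}$$
These are cardinality bounds on a nested family of sets, so the retainable sets form a matroid.

A *plan* chooses a retainable set $K_{(p,t)}$ for each phase, consisting only of nodes that are touched in the phase or belong to $K_{(p,t-1)}$. Here $K_{(p,0)}=\emptyset$. A *miss* is an input of a phase $(p,t)$ that is not in $K_{(p,t-1)}$.

We execute a plan by holding exactly the nodes counted in (3), and loading each miss in the preceding superstep. All of $K_\varphi$ is then in the cache at the end of $\varphi$, and can be saved.

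Fix an optimal solution, with $S$ saves and $\Lambda$ loads in total. Note that $S+\Lambda\le P\cdot\mathrm{OPT}$. Let $K^*_\varphi$ contain the nodes that the processor has touched by the end of $\varphi$ and has kept since their last touch. This is a plan. It has at most $\Lambda$ misses, since each miss requires a separate load.

**Choosing the copies to save.** A non-source node is *needed* if it is a sink or an input of some phase. A *home* of a needed node $v$ is a phase that computes $v$, and lies in an earlier superstep than all phases with input $v$.

Every needed node has a home $\varphi$ with $v\in K^*_\varphi$. To see this, take an earliest phase at whose end $v$ is in a cache in the optimal solution. Until then, $v$ cannot have been saved, loaded or carried into a phase. Hence this phase computes $v$, and it is a home.

If $v$ is an input of some phase, fix an earliest such phase $\psi_v$. If the same processor touches $v$ before $\psi_v$, then the last phase in which it does so is a home, since $v$ is not an input there. We call it the *default home*. If the optimum never saves $v$, then $v$ is not a sink and not a miss of $K^*$ at $\psi_v$. In this case, the default home $\varphi$ exists and $v\in K^*_\varphi$.

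We assign a home to each needed node so that the set $F_\varphi$ assigned to each phase is retainable, and as few nodes as possible get a non-default home. This is a weighted matroid intersection problem on the pairs of a node and a home. By the observations above, there is an assignment with $F_\varphi\subseteq K^*_\varphi$ and at most $S$ non-default homes. Our assignment therefore also has at most $S$ of them.

If $v$ gets its default home $\varphi$ but $v\notin K^*_\varphi$, then $v$ is a miss of $K^*$ at $\psi_v$. Consequently,
$$\sum_\varphi|F_\varphi\setminus K^*_\varphi|\le S+\Lambda.\tag{4}$$

**Choosing the loads.** Next, we find a plan with $K_\varphi\supseteq F_\varphi$ and the fewest misses. Let $v$ be an input of $(p,t')$ that $p$ last touched in superstep $t<t'$. Avoiding this miss means including $v$ in $K_{(p,t)},\dots,K_{(p,t'-1)}$. This occupies one more cell on an interval of steps, where the part in $(p,t)$ is omitted if $v\in F_{(p,t)}$. We must select as many such intervals as possible under a capacity at each step, which is a consecutive-ones program.

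To bound its optimum, use the exchange property to extend each $F_\varphi$ by elements of $K^*_\varphi$ to a retainable set $K'_\varphi$ of size at least $|K^*_\varphi|$. Then
$$|K^*_\varphi\setminus K'_\varphi|\le|F_\varphi\setminus K^*_\varphi|.$$
Take the intervals of the misses that $K^*$ avoids, and discard those that require some $v\in K^*_\varphi\setminus K'_\varphi$ in phase $\varphi$. Each pair $(\varphi,v)$ discards at most one interval. The remaining intervals, together with the sets $F_\varphi$, only require subsets of the sets $K'_\varphi$, so they are feasible. By (4), our plan has at most $2\Lambda+S$ misses.

Finally, we execute the plan, and save a needed node at its home if it is a sink or is ever missed. Every loaded node is then available in time. There are at most $S$ non-source sinks, so the number of I/O operations, and hence the cost, is at most
$$2(2\Lambda+S)+S\le4P\cdot\mathrm{OPT}.\qquad∎$$

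### B.3 Proof of Theorem 6.1

**Gaps.** For each input $v$ of a phase $(p,t')$, we create a *gap* $j$ on $p$ with node $v$ and deadline $b_j=t'-1$. Its *range* consists of the steps of $p$ after its previous touch of $v$, up to the end of phase $(p,b_j)$. If there is no previous touch, then the range begins at the first step, and we call the gap an *import*.

A node computed by $p$ is an *export* if it is a sink or is used by another processor. Each export also gets a *final* gap on $p$, with $b_j=\infty$, whose range consists of all steps after its last touch on $p$.

For any gap $j$ on $p$, let $a_j$ be the superstep in which $p$ computes its node, or $-\infty$ if $p$ does not compute it.

Let $G(x)$ be the set of gaps whose range contains step $x$. Their nodes are distinct and not pinned at $x$. In every solution, at least
$$\Delta(x)=|\mathrm{Pin}(x)|+|G(x)|-r$$
of these nodes are therefore absent from the cache at $x$.

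Imports and exports also have *windows* of supersteps. A window begins in the superstep where the node is computed, or in superstep 1 for a source. An import window ends at its deadline. An export window ends at the earliest deadline of an import of the node, or at $m$ for a sink.

**Step 1: choosing the slots.** We find non-negative integers $e_1,\dots,e_m$ of minimal sum under the following constraints, where $e[t_1,t_2]=\sum_{t_1\le t\le t_2}e_t$.

- **(A)** For every step $x$ in superstep $t$, and all $1\le t_1\le t\le t_2+1\le m+1$,
$$e[t_1,t_2]\ge\Delta(x)-\big|\{j\in G(x):a_j<t_1,\ b_j>t_2\}\big|.$$
- **(B)** For every processor and interval, $e[t_1,t_2]$ is at least the number of its import windows within $[t_1,t_2]$, and at least the number of its export windows within $[t_1,t_2]$.

This is a consecutive-ones program of polynomial size.

The per-superstep I/O costs of any solution clearly satisfy (B). They also satisfy (A). Consider a gap whose node is absent at $x$. If $b_j\le t_2$, the processor loads the node in $[t,t_2]$. If $a_j\ge t_1$, it saved the node in $[t_1,t-1]$, since it has deleted the only computed copy. Distinct gaps give distinct operations. Hence $E=\sum_te_t\le\mathrm{OPT}$.

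We place $e_t$ *slots* in superstep $t$, and number all slots $1,\dots,E$ in time order. It remains to find a solution in which each processor has at most six saves and four loads per slot.

**Step 2: imports and exports.** By (B), each window contains a non-empty interval $[f,l]$ of slots. We assign each export a save slot in $[f,\lfloor(f+l)/2\rfloor]$, and each import a load slot in $[\lceil(f+l)/2\rceil,l]$. A node is then saved no later than it is loaded.

If several first halves lie within $\nu$ consecutive slots, then the full windows lie within $2\nu$ consecutive slots. By (B), there are at most $2\nu$ such export windows on a processor. The same holds for second halves and imports. Two saves and two loads per slot thus suffice.

**Step 3: the backward pass.** We now treat each processor separately. Let $h(x)$ be the number of slots in supersteps before that of step $x$. For a gap $j$, let $f_j-1$ be the number of slots in supersteps before $a_j$, and let $l_j$ be the number of slots in supersteps up to $b_j$. We set $f_j=-\infty$ if $a_j=-\infty$, and $l_j=\infty$ if $b_j=\infty$. For integers $k\ge0$, define
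$$G_k(x)=\{j\in G(x): f_j\le h(x)-k,\ l_j>h(x)+k\}.$$
We claim that
$$|G_k(x)|\ge\Delta(x)-2k.\tag{5}$$
Let $x$ be in superstep $t$. Let $t_1$ be the minimum of $t$ and of all $a_j$ with $j\in G(x)$ and $f_j>h(x)-k$. Let $t_2$ be the maximum of $t-1$ and of all $b_j$ with $j\in G(x)$ and $l_j\le h(x)+k$. Each of $[t_1,t-1]$ and $[t,t_2]$ contains at most $k$ slots, and all gaps counted in (A) belong to $G_k(x)$. This proves (5).

We assign tentative load slots $\tau_j$ to some gaps. Final gaps get $\tau_j=\infty$. We then process the slots $i=E,\dots,1$. The *candidates* of slot $i$ are the unassigned gaps with $l_j\ge i$. A candidate *serves* step $x$ if
$$j\in G(x),\qquad h(x)<i,\qquad f_j\le 2h(x)+1-i.$$
Among the candidates that serve some step, we pick the two whose first served step is earliest (or all of them, if there are fewer), and set their $\tau_j=i$.

A candidate that serves a step also serves every later step $x$ with $h(x)<i$. Hence for each $x$ with $h(x)<i$, slot $i$ either picks two gaps that serve $x$, or picks all candidates that serve $x$.

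Let $C(x)$ be the set of assigned gaps $j\in G(x)$ with $\tau_j>h(x)$.

**Lemma B.1.** *For every step $x$ and integer $k\ge0$, at least $\Delta(x)-2k$ gaps of $C(x)$ have $f_j\le h(x)-k$.*

*Proof.* Write $h=h(x)$. Let $s\ge0$ be maximal such that each of the slots $h+1,\dots,h+s$ picks two gaps that serve $x$.

Every gap in $G_s(x)$ has $\tau_j>h+s$. Indeed, if slot $h+s+1$ exists, then such a gap was either assigned before this slot was processed, or it is a candidate that serves $x$ there and is picked. If the slot does not exist, then $G_s(x)$ contains only final gaps.

If $k\ge s$, then $G_k(x)\subseteq G_s(x)\subseteq C(x)$, and (5) applies. If $k<s$, take $G_s(x)$ together with the $2(s-k)$ gaps picked by the slots $h+k+1,\dots,h+s$. These gaps are distinct, belong to $C(x)$, and have $f_j\le h-k$. By (5), there are at least $\Delta(x)-2s+2(s-k)=\Delta(x)-2k$ of them. ∎

**Step 4: the forward pass.** We go through the steps $x$ in order. While fewer than $\Delta(x)$ gaps of $C(x)$ are marked, we *mark* an unmarked gap of $C(x)$ with minimal $f_j$. Lemma B.1 with $k=0$ shows that such a gap exists and has $f_j\le h(x)$. If $f_j$ is finite, the gap requests a save slot in $[f_j,h(x)]$.

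**Lemma B.2.** *The requests can be granted with at most four saves per slot.*

*Proof.* Consider the requests whose windows lie in an interval $[i_1,i_2]$ of $\nu$ slots. Let $x$ be the step at which the last of them is made, so $i_1\le h(x)\le i_2$.

A requesting gap that is no longer in $C(x)$ has $i_1<\tau_j\le h(x)$. There are at most $2\nu$ such gaps, since each slot picked at most two.

Right after the last request, at most $\Delta(x)$ gaps of $C(x)$ are marked. By the marking rule, these include all gaps of $C(x)$ with $f_j<i_1$. Lemma B.1 with $k=h(x)-i_1+1\le\nu$ gives at least $\Delta(x)-2\nu$ of those. Hence at most $2\nu$ requesting gaps are in $C(x)$.

There are thus at most $4\nu$ requests in total, and Hall's theorem applies. ∎

**Step 5: assembling the solution.** We use the following operations.

- Each node that was assigned a save slot is saved once, in the earliest such slot.
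- The node of a marked non-import gap is deleted just before the step at which the gap was marked. If this step is idle, we use the preceding delete phase.
- Each non-final gap that is marked or is an import gets one load. We use slot $\tau_j$ if it is marked, the slot from Step 2 if it is an import, and the later of the two if it is both.
- A node without a final gap on a processor is deleted after its last touch there.

Whenever a processor deletes a node that is still required, it has already saved or imported that node. Imports happen no earlier than the corresponding exports. Thus all saves and loads are valid, every input arrives by its deadline, and every sink is saved.

At step $x$, the cache contains only pinned nodes and nodes of gaps in $G(x)$. At least $\Delta(x)$ gaps of $C(x)$ have been marked by then, and their nodes are absent. The memory bound therefore holds.

Each processor has at most $2+4$ saves and $2+2$ loads per slot, so the cost is at most $10E\le10\cdot\mathrm{OPT}$. ∎
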